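\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Mc}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ini}{\mathrm{in}}

\title[Shock selection for viscous Burgers' equation]{Shock selection and limiting neural network errors for viscous Burgers' equation in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article locates the shocks of the scalar viscous Burgers equation as the viscosity $\nu$ tends to zero, for smooth Dirichlet data on a smooth bounded convex domain in two or three dimensions. The inviscid problem leaves their location open whenever lines in the direction of convection contain several sources (sonic or inflow points). Suppose that the sources form finitely many disjoint non-degenerate sheets, with a cone condition at their edges and a sign condition on the boundary data. We prove that every limit of the stationary solutions is then given by an optimal switching system, with explicit costs, in the transverse variables. Non-stationary solutions follow the parabolic version of this system on the time scale $1/\nu$. The whole family converges if, in addition, the sheets reduce to one at the rim of the region they cover and almost every remaining line has a single source. Some structural assumption is necessary: we construct a $C^\infty$ forcing, with zero boundary data, whose stationary solutions have no inviscid limit. Finally, under the assumptions that give convergence, we identify all limits of $\tanh$ networks with $L^2$ residual $O(\nu)$ and with boundary and initial errors at most $\nu^2$, and we find the limit of their worst-case error.
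\end{abstract}

\maketitle

\noindent\textbf{MSC Classification (2020).} 35B25 $\cdot$ 35L67 $\cdot$ 35R35 $\cdot$ 49L25 $\cdot$ 65N15 $\cdot$ 68T07.

\section{Introduction}

The viscous Burgers equation
\begin{equation}\label{eq:orig}
\frac{\partial u}{\partial t}-\nu\Delta u+\sum_{i=1}^d u\frac{\partial u}{\partial x_i}=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=g\ \text{ on }\Gamma=\partial\Omega,
\end{equation}
is the simplest model in which convection and diffusion together produce shock layers. At small viscosity, the main task of any approximation is to put these layers in the right place. The inviscid equation may have a continuum of steady entropy solutions, which differ only in the position of their shocks. This article asks which of them the viscosity selects when $d\in\{2,3\}$.

\subsection{Motivation}
Akram, Gautam, Verma and Mohan \cite{AGVM} bounded the error of physics-informed neural networks (PINNs) for \eqref{eq:orig} in terms of the loss. Their stationary estimate requires $\nu$ to be large relative to the forcing, and their non-stationary estimate uses Gronwall's inequality on a fixed time interval. Three questions therefore remain in the regime of shocks. What does the stationary solution look like for small $\nu$? How does the non-stationary solution approach it? What does a network with a small residual converge to?

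Our answers use a particular feature of \eqref{eq:orig}: convection acts in one fixed direction, while diffusion acts in all directions. A primitive of $u$ along that direction solves a Hamilton--Jacobi equation with one fast variable and $d-1$ slow variables. In the limit the fast variable is confined to finitely many points of each line. The result is the problem of switching optimally among these points while the slow variables perform a Brownian motion.

\subsection{Literature survey}
On an interval, the position and the exponentially slow motion of a Burgers shock layer have been studied in detail, see \cite{KK,LO,RW,MS}. For periodic forcing, the selection of an inviscid solution by viscosity goes back to Jauslin, Kreiss and Moser \cite{JKM}. For mechanical Hamilton--Jacobi equations on the torus, Anantharaman, Iturriaga, Padilla and S\'anchez-Morgado \cite{AIPS} showed that the flattest non-degenerate well is selected when it is unique. Liu, Tran and Yu \cite{LTY} recently showed that the limit in this ergodic problem may fail to exist; see also \cite{MNT}. In several dimensions these results concern gradient vector fields and do not apply to the scalar equation \eqref{eq:orig}.

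For the scalar equation in the whole space, Goodman \cite{G} and Goodman and Miller \cite{GM} studied small perturbations of a planar viscous shock, whose front relaxes by transverse diffusion. The closest earlier work with Dirichlet data is that of Garbey and Kaper \cite{GK}. They treated a nearly flat layer in a periodic strip by formal asymptotics and computation. We know of no earlier selection theorem for curved or multiple shocks of \eqref{eq:orig} in a bounded domain.

Error estimates for PINNs at fixed coefficients can be found in \cite{AGVM,MM,ZMM}. Lee \cite{Lee} obtained a viscosity-independent bound for a stationary Burgers problem by adding integral constraints to the loss. The misplacement of one-dimensional shocks through sampling is studied in \cite{Ol}.

Switching systems are classical \cite{EF,IK}, and our uniqueness proof adapts the usual comparison argument for them. We also borrow the boundary entropy inequality of \cite{BLN}, half-relaxed limits \cite{BP,CIL}, perturbed test functions \cite{Ev}, and the representation of critical solutions by their values on the Aubry set \cite{FS}.

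\subsection{Contributions}
The data are smooth and $\Omega$ is smooth, bounded and convex. Assumptions (H1)--(H5) are stated in Section \ref{sec:sources}. The first three require the sources to form disjoint non-degenerate sheets with regular edges, and they include a sign condition on $g$. The last two require that the sheets reduce to one at the rim of the region they cover, and that almost every other line has one source. No smallness or closeness to a planar profile is assumed.

\begin{itemize}
\item \textbf{Selection of stationary shocks.} Under (H1)--(H3), every inviscid limit is given, over the region covered by the sheets, by an explicit switching system (Theorem \ref{th:ident}). Under (H1)--(H5), the whole family converges (Theorem \ref{th:conv}). With two sources, the shock surface solves a double obstacle problem.

\item \textbf{Non-existence of the inviscid limit.} On a ball, with $g=0$, there is a $C^\infty$ forcing for which the stationary solutions do not converge, even as distributions (Theorem \ref{th:non}).

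\item \textbf{Slow motion.} Under the same assumptions as in the stationary case, solutions with arbitrary smooth compatible initial data follow the parabolic switching system in the time $\tau=\nu t$ (Theorem \ref{th:slow}).

\item \textbf{Limiting error of neural networks.} Under (H1)--(H5), we determine all limits of networks whose $L^2$ residual is at most $L\nu$ and whose boundary and initial errors are uniformly at most $\nu^2$. This gives the limit of their worst-case $L^1$ error (Theorem \ref{th:pinn}).
\end{itemize}

We obtain no rate of convergence and do not treat sheets that cross. The last result concerns the continuous residual and makes no claim about sampling or training.

\section{Functional setting and mathematical framework}

\subsection{Functional setting}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex domain with $C^\infty$ boundary. Rotate $(1,\dots,1)$ onto the first axis and multiply $u$ and the data by $\sqrt d$. In the coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ the convective term becomes $uu_x$, and
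\[
\Omega=\{(x,y):y\in\omega,\ a(y)<x<b(y)\},\qquad a,b\in C^\infty(\omega).
\]
We call $[a(y),b(y)]$ the \emph{fibre} over $y$, and write $g_a(y)=g(a(y),y)$ and $g_b(y)=g(b(y),y)$. Throughout, $f,g,u_\ini\in C^\infty(\mathbb R^d)$, with $u_\ini=g$ on $\Gamma$, and $0<\nu\le1$. We put $s^\pm=\max\{\pm s,0\}$.

The non-stationary problem is written in the slow time $\tau=\nu t\in(0,T)$. The following notation, in which $G\subset\omega$, lets us treat both problems together:
\[
\begin{array}{lllll}
\text{stationary:}&\Lc=-\Delta,&P=y,&Q=\Omega,&G_T=G;\\[2pt]
\text{non-stationary:}&\Lc=\partial_\tau-\Delta,&P=(y,\tau),&Q=\Omega\times(0,T),&G_T=G\times(0,T).
\end{array}
\]
In the stationary case, everything that refers to $\tau$ or $u_\ini$ is omitted, and the parabolic boundary is the ordinary boundary. We study
\begin{equation}\label{eq:B}
\Bc_\nu u:=\nu\Lc u+uu_x=f+\nu\rho_\nu\ \text{ in }Q,\qquad u=g\ \text{ on }\Gamma,\qquad u|_{\tau=0}=u_\ini .
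\end{equation}
Here the functions $\rho_\nu\in C^\infty(\overline Q)$ are uniformly bounded and converge weakly-$*$ to $\rho\in L^\infty(Q)$ as $\nu\to0$, possibly along a sequence. Equation \eqref{eq:orig} is the case $\rho_\nu=0$. The extra term will represent the residual of a network.

For large $C$, the functions $x-C$ and $x+C$ are a subsolution and a supersolution of \eqref{eq:B}. The classical theory \cite{AC,LSU} gives a solution $u_\nu$ between them, which is unique by Lemma \ref{lem:L1} below. It is smooth on $\overline\Omega$ in the stationary case. In the non-stationary case it is smooth on $\overline\Omega\times(0,T]$ and lies in $W^{2,1}_q(Q)$ for all $q<\infty$, so that $u_\nu$ and $\nabla u_\nu$ are H\"older continuous on $\overline Q$. Constants denoted by $C$ do not depend on $\nu$.

\subsection{Sources and the switching system}\label{sec:sources}
Let $F$ be a smooth function with $F_x=f$, and set
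\begin{gather*}
c(y)=\max\Big\{-\min_{[a,b]}F(\cdot,y),\ \tfrac12(g_a^+)^2-F(a,y),\ \tfrac12(g_b^-)^2-F(b,y)\Big\},\\
U=\sqrt{2(F+c)},\qquad \ell_y(x,x')=\Big|\int_x^{x'}U(s,y)\,ds\Big| .
\end{gather*}
The function $c$ is locally Lipschitz, and $U$ does not depend on the choice of $F$. We fix a constant $M$ that bounds $U$, $|g|$ and all $|u_\nu|$ on $\overline Q$.

A point $x$ of the fibre is a \emph{source} if $U(x,y)=0$, or $x=a$ and $g_a=U(a,y)$, or $x=b$ and $g_b=-U(b,y)$. The set $Z_y$ of sources is compact, and it is non-empty by the definition of $c$. Put
\[
D(y)=\ell_y(\min Z_y,\max Z_y).
\]
A jump from $U$ to $-U$ satisfies the Rankine--Hugoniot and entropy conditions at any position between two consecutive sources. This is the non-uniqueness to be resolved.

We use the following assumptions on an open set $\omega_0\subset\omega$.
\begin{itemize}
\item[(H1)] Each of $g_a$ and $-g_b$ is either positive throughout $\omega_0$ or non-positive throughout $\omega_0$.
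\item[(H2)] The set $\omega_0$ is a union of non-empty open sets $\omega_1,\dots,\omega_N$. On $K_i=\overline{\omega_i}\cap\omega_0$ there are continuous functions $\alpha_i$, with pairwise disjoint graphs (the \emph{sheets}), such that $Z_y=\{\alpha_i(y):y\in K_i\}$ for $y\in\omega_0$. Each point of $K_i\setminus\omega_i$ is the vertex of a truncated open cone disjoint from $K_i$.
\item[(H3)] Over $\omega_i$, the $i$th sheet is of one of two types.
\emph{Inflow:} $\alpha_i=a$ and $g_a>0$, or $\alpha_i=b$ and $g_b<0$.
\emph{Sonic:} $U=f=0<f_x$ on the sheet, which either lies in $\Omega$, or lies in $\Gamma$ and has $g=0$ on it.
\item[(H4)] $D(y)\to0$ as $y\in\omega_0$ tends to any point of $\partial\omega_0$. If $d=3$, finitely many exceptional points are allowed.
\item[(H5)] For almost every $y\in\omega\setminus\omega_0$, the set $Z_y$ is a single point $z(y)$.
\end{itemize}
Assumption (H1) holds when $g=0$, and (H4) is automatic at points of $\partial\omega$ when $\Omega$ is strictly convex. Examples are given in Section \ref{sec:ex}.

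Set $S_i(x,y)=\ell_y(x,\alpha_i(y))$ and $\ell_{ij}(y)=\ell_y(\alpha_i,\alpha_j)$. Since $Z_y$ is finite, $\ell_{ij}>0$ for $i\ne j$. By (H3), the implicit function theorem and Taylor's formula, $\alpha_i$ is smooth on $\omega_i$ and $S_i$ is smooth near that part of the sheet. If that part lies in $\Gamma$, then $\partial_xS_i=g$ on it. Define
\[
\kappa_i(y)=(\Delta S_i)(\alpha_i(y),y),\qquad \kappa_i^\rho(P)=\kappa_i(y)+\int_{a(y)}^{\alpha_i(y)}\rho(x,P)\,dx .
\]
With $g_i(y)=g(\alpha_i(y),y)$, and with $f$ and $f_x$ evaluated on the sheet,
\begin{equation}\label{eq:kappa}
\kappa_i=\begin{cases}
\sqrt{f_x}\,(1+|\nabla\alpha_i|^2)&\text{(sonic)},\\[2pt]
\dfrac f{g_i}(1+|\nabla\alpha_i|^2)-2\nabla g_i\cdot\nabla\alpha_i-g_i\Delta\alpha_i&\text{(inflow)}.
\end{cases}
\end{equation}
By \eqref{eq:kappa} and (H1), $\kappa_i$ is bounded below on $\omega_i\cap G$ for each $G\Subset\omega_0$.

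\begin{Definition}\label{def:sw}
Let $G\Subset\omega_0$ be open, and let $p_i$ be bounded and continuous on $(K_i\cap G)_T$, $1\le i\le N$. Put
\[
\Mc_ip(P)=\min\{p_j(P)+\ell_{ij}(y):j\ne i,\ y\in K_j\},\qquad\min\emptyset=+\infty .
\]
We say that $p$ solves the \emph{switching system} over $G$ if, for every $i$,
\begin{itemize}
\item[(a)] $p_i\le\Mc_ip$, with equality where $y\in K_i\setminus\omega_i$;
\item[(b)] $\Lc p_i\le\kappa_i^\rho$ in distributions on $(\omega_i\cap G)_T$, with equality on the open set $\{p_i<\Mc_ip\}$;
\item[(c)] in the non-stationary case, $p_i(P)\to p_i^\ini(y_0)$ as $P\to(y_0,0)$ with $y_0\in\omega_i\cap G$, where
\[
p_i^\ini(y)=\min_x\{\Phi_\ini(x,y)+S_i(x,y)\},\qquad\Phi_\ini=\int_a^xu_\ini\,ds .
\]
\end{itemize}
Let $Q_0$ be the part of $Q$ over $\omega_0$. A function $u\in L^\infty(Q_0)$ is a \emph{selected state} if over each open $G\Subset\omega_0$ there is a solution $p$ such that
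\begin{equation}\label{eq:sel}
u=\partial_x\min_{i:\,y\in K_i}(p_i+S_i).
\end{equation}
\end{Definition}

\begin{Remark}\label{rem:shock}
This is the system of optimal switching with running costs $\kappa_i^\rho$ and switching costs $\ell_{ij}$, where mode $i$ is available only in $\omega_i$. Between consecutive sources $\alpha_i<\alpha_j$, the function \eqref{eq:sel} jumps from $U$ to $-U$ at the point $h$ given by
\[
\int_{\alpha_i}^hU\,dx-\int_h^{\alpha_j}U\,dx=p_j-p_i .
\]
If $N=2$, then over $\omega_1\cap\omega_2$ the difference $m=p_2-p_1$ solves the double obstacle problem
\[
|m|\le\ell_{12},\qquad \Lc m\ge\kappa_2^\rho-\kappa_1^\rho\ \text{ where }m<\ell_{12},\qquad \Lc m\le\kappa_2^\rho-\kappa_1^\rho\ \text{ where }m>-\ell_{12}.
\]
\end{Remark}

\subsection{Some useful inequalities}
The two lemmas below need none of (H1)--(H5). Fix $\mu>0$ with $\mu|y_1|\le1$ on $\omega$, and put $\psi(y)=\cos(\mu y_1)$. Then $\frac12\le\psi\le1$ and $\Lc\psi=\mu^2\psi$.

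\begin{Lemma}\label{lem:L1}
Let $u,v$ have the regularity of $u_\nu$, let $w=v-u\le0$ on $\Gamma$, and put $r=\Bc_\nu v-\Bc_\nu u$. Then
\begin{equation}\label{eq:decay}
\frac d{d\tau}\int_\Omega w^+\psi+\mu^2\int_\Omega w^+\psi\le\frac1\nu\int_\Omega r^+\psi .
\end{equation}
In particular, if also $w\le0$ at $\tau=0$, then $\|w^+\|_{L^1(Q)}\le 2\mu^{-2}\nu^{-1}\|r^+\|_{L^1(Q)}$.
\end{Lemma}

\begin{proof}
We have $\nu\Lc w+\frac12\partial_x((u+v)w)=r$. Let $\phi\ge0$ be smooth, and assume only that $w\le0$ at the points of $\Gamma$ in its support. Multiply the equation by $\phi\min\{w^+/\eps,1\}$, integrate by parts, and drop the non-negative term containing $|\nabla w|^2$. The convective term in which the truncation is differentiated is at most $C\int_{\{0<w<\eps\}}|w_x|$ in modulus, and so tends to zero with $\eps$. This gives Kato's inequality
\begin{equation}\label{eq:Kato}
\nu\int_\Omega(\phi\,\partial_\tau w^+-w^+\Delta\phi)-\frac12\int_\Omega(u+v)w^+\phi_x\le\int_\Omega r^+\phi .
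\end{equation}
Take $\phi=\psi$, for which $\phi_x=0$.
\end{proof}

\begin{Lemma}\label{lem:modulus}
As $\nu\to0$, the following hold.
\begin{itemize}
\item[(i)] $(|u_\nu|-U)^+\to0$ locally uniformly in $Q$.
\item[(ii)] $|u_\nu|\to U$ in $L^2(Q)$.
\item[(iii)] Over the set of $y$ with $Z_y=\{z(y)\}$, we have $u_\nu\to\sgn(x-z(y))\,U$ in $L^1$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Put
\[
c_L(x,y)=\max\Big\{-\min_{[a,x]}F(\cdot,y),\ \tfrac12(g_a^+)^2-F(a,y)\Big\},\qquad U_L=\sqrt{2(F+c_L)}\le U .
\]
Fix $(x_0,P_0)\in Q$ and a small $\eta>0$. Choose a smooth $\zeta(x)$ with $\zeta>0$, $\zeta'>0$, $\zeta(x_0)\le\eta$ and $\zeta(x_0+\eta)$ large, and define
\[
A=F+c_L(x_0+\eta,y_0)+\zeta(x)+\Lambda|P-P_0|^2 .
\]
On the fibre $P=P_0$ we have $A>0$, and $A>\frac12(g^+)^2$ at both of its ends. By compactness, for large $\Lambda$ the function $V=\sqrt{2A}$ is smooth on $\overline Q$, exceeds $g$ on $\Gamma$, and exceeds $u_\ini$ at $\tau=0$. Since $\Bc_\nu V=f+\zeta'+O(\nu)$, Lemma \ref{lem:L1} gives $u_\nu\le V$ for small $\nu$.

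As $\eta\to0$ we have $V(x_0,P_0)\to U_L(x_0,y_0)$. Hence $(u_\nu-U_L)^+\to0$ locally uniformly. The symmetry $(x,u)\mapsto(-x,-u)$ gives the corresponding lower bound.

(ii) Let $q$ be a weak-$*$ limit point of $u_\nu^2/2$. Then $q_x=f$, so $q=F+\tilde c(P)$. Since $q\ge0$, we have $\tilde c\ge-\min_{[a,b]}F$.

Suppose that a constant $k$ satisfies $0<k<g_a$ on a ball $B\Subset\omega$. Use \eqref{eq:Kato} with $v=k$, $u=u_\nu$ and $\phi=\theta(P)\chi((x-a)/\delta)$. Here $0\le\theta\in C_c^\infty(B_T)$, and $\chi$ is smooth and non-increasing, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Because $(k+u)(k-u)^+\ge k^2-u^2$, letting $\nu\to0$ gives
\[
\int_Q\big(\tfrac12k^2-q\big)|\phi_x|\le C\delta .
\]
Letting $\delta\to0$ yields $\tilde c\ge\frac12k^2-F(a,y)$ almost everywhere in $B_T$. The right end is symmetric, so $\tilde c\ge c$. Thus $\liminf\int_Qu_\nu^2\ge\int_QU^2$. Together with (i) and the uniform bound, this proves (ii).

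(iii) If $x<z(y)$, then $[a,x]$ contains no source, so $U_L(x,y)<U(x,y)$. The bound by $U_L$ and (ii) force $u_\nu\to-U$ in measure on this set. The case $x>z(y)$ is symmetric.
\end{proof}

\section{Inviscid limit of the stationary viscous Burgers equation}\label{sec:stat}

Assumptions (H1)--(H3) are in force in Sections \ref{sec:HJ} and \ref{sec:limit}. The arguments there are written so that they also apply to the non-stationary problem. What concerns $\tau=0$ is supplied in Section \ref{sec:nonstat}.

\subsection{Hamilton--Jacobi formulation}\label{sec:HJ}
Fix a smooth open set $G\Subset\omega_0$, and put $\Phi_\nu=\int_a^xu_\nu\,ds$ and $R_\nu=\int_a^x\rho_\nu\,ds$. By \eqref{eq:B}, the function
\[
E_\nu=\nu\Lc\Phi_\nu+\tfrac12u_\nu^2-\tfrac12U^2-\nu R_\nu
\]
does not depend on $x$. At $x=a$, the expression $\Lc\Phi_\nu$ involves only $u_\nu$, $\nabla u_\nu$ and derivatives of $a$. Hence $E_\nu$ is H\"older continuous on $\overline{G_T}$. Solve $\nu\Lc\gamma_\nu=-E_\nu$ in $G_T$, with $\gamma_\nu=0$ on the parabolic boundary. Then $\Psi_\nu=\Phi_\nu+\gamma_\nu(P)$ is a classical solution over $G_T$, up to $\Gamma$, of
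\begin{equation}\label{eq:HJ}
\nu\Lc\Psi_\nu+\tfrac12(\partial_x\Psi_\nu)^2=\tfrac12U^2+\nu R_\nu,\qquad\partial_x\Psi_\nu=g\ \text{ on }\Gamma .
\end{equation}
It is $M$-Lipschitz in $x$. By Lemma \ref{lem:modulus}(i),
\begin{equation}\label{eq:lip}
|\Psi_\nu(x,P)-\Psi_\nu(x',P)|\le\ell_y(x,x')+o(1),
\end{equation}
uniformly in $x,x'$ and locally uniformly in $P\in G_T$.

\begin{Lemma}\label{lem:touch}
Let $\Xi$ be smooth. Suppose that $\Psi_\nu-\Xi$ has a local maximum, relative to $\overline Q$, at a point with $y\in G$ and $\tau>0$; it is enough to compare with times not later than $\tau$. Assume that $\Xi_x\le g$ at this point if $x=a$, and that $\Xi_x\ge g$ there if $x=b$. Then, at this point,
\[
\nu\Lc\Xi+\tfrac12\Xi_x^2\le\tfrac12U^2+\nu R_\nu .
\]
The same holds for a minimum, with the three inequalities for $\Xi$ reversed.
\end{Lemma}

\begin{proof}
At an interior point this follows from \eqref{eq:HJ}. If $x=a$, maximality gives $g-\Xi_x\le0$, so $\partial_x(\Psi_\nu-\Xi)=0$. The tangential derivatives vanish too, and the $x$-direction is transversal to $\Gamma$. Thus the spatial gradient vanishes. The Hessian form is then non-positive on a half-space of directions, hence on all directions, and \eqref{eq:HJ} applies as before. The other cases are the same.
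\end{proof}

Let $\phi(x,y)$ be smooth on the union of the fibres over $\overline B$, where $B\Subset\omega_0$ is open. We call $\phi$ an \emph{upper function} over $B$ if
\[
|\phi_x|\ge U,\qquad\phi_x\le g\ \text{ at }x=a,\qquad\phi_x\ge g\ \text{ at }x=b .
\]
We call it a \emph{lower function} if the three reverse inequalities hold. For an upper function $\phi^+$ and a lower function $\phi^-$, put
\[
W_\nu^+(P)=\max_x(\Psi_\nu-\phi^+),\qquad W_\nu^-(P)=\min_x(\Psi_\nu-\phi^-).
\]
Apply Lemma \ref{lem:touch} with $\Xi$ equal to $\phi^\pm$ plus a test function of $P$. This shows that, in the viscosity sense in $(B\cap G)_T$,
\begin{equation}\label{eq:W}
\Lc W_\nu^+\le C_\phi,\qquad\Lc W_\nu^-\ge-C_\phi,
\end{equation}
with a constant independent of $\nu$. These inequalities will provide compactness in the transverse variables.

\begin{Lemma}\label{lem:func}
Let $\eps>0$.
\begin{itemize}
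\item[(i)] If $y_0\in\omega_i$, there is an upper function over a ball about $y_0$ that vanishes on the $i$th sheet and satisfies $\phi^+\ge(M|x-\alpha_i|-\eps)^+$.
\item[(ii)] There is a lower function over $G$.
\item[(iii)] If $y_0\in K_i$, there is a lower function over a ball about $y_0$ with $|\phi^-+S_i|<\eps$ on the fibre over $y_0$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $0\le\chi\le1$ be a smooth cut-off with sufficiently small support, equal to $1$ near $0$.

For (i), take the function that vanishes on the sheet and has
\[
\phi_x^+=\sgn(x-\alpha_i)\big[\chi(x-\alpha_i)U+(1-\chi(x-\alpha_i))M\big].
\]

For (ii), suppose first that $g_a>0$. Then $U_a=(g_a^2+2F-2F(a,y))^{1/2}$ is smooth near $x=a$, and $U_a\le U$ by the definition of $c$. Define $U_b$ in the same way if $g_b<0$. Take
\[
\phi_x^-=\chi(x-a)U_a-\chi(b-x)U_b,
\]
omitting the first term if $g_a\le0$ and the second if $g_b\ge0$. By (H1), these are the only cases.

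For (iii), add to the last expression a smooth $\sigma(x)$. Choose it with compact support in $\{x\in(a(y_0),b(y_0)):U(x,y_0)>0\}$, away from the supports of the cut-offs, and with $|\sigma|<U(\cdot,y_0)$ on its support. The result is a lower function over a small ball about $y_0$. With narrow cut-offs and a suitable $\sigma$, the derivative $\phi_x^-(\cdot,y_0)$ is as close as we wish to $-\partial_xS_i(\cdot,y_0)$ in $L^1$. Finally, adjust $\phi^-$ by a constant.
\end{proof}

\subsection{Selection of the limit}\label{sec:limit}

\begin{Theorem}\label{th:ident}
Assume \textup{(H1)--(H3)}, and let $u_\nu$ solve the stationary problem \eqref{eq:B}. Every sequence $\nu\to0$ has a subsequence along which $u_\nu$ converges in $L^1(Q_0)$ to a selected state.
\end{Theorem}

\begin{proof}
\textbf{Step 1: $\Psi_\nu$ is uniformly bounded.} It is uniformly bounded over the parabolic boundary of $G_T$. A lower bound follows from Lemma \ref{lem:func}(ii), \eqref{eq:W} and comparison with $-C\psi$.

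For an upper bound, cover $\overline G$ by finitely many balls $B(y^l,r_l)$ carrying upper functions $\phi_l\ge0$. This is possible because the $\omega_i$ cover $\omega_0$. Put $\Xi_l=\phi_l+(r_l^2-|y-y^l|^2)^{-1}$ over the $l$th ball, and $\Xi_l=+\infty$ elsewhere. Then $\Xi=\min_l\Xi_l$ is continuous and bounded over $\overline G$. Consequently $\Lc\Xi_l$ is bounded on $\{\Xi_l=\Xi\}$.

Suppose that $\Psi_\nu-\Xi-C\psi$ attains its maximum off the parabolic boundary, at a point where $\Xi=\Xi_l$. Then $\Psi_\nu-\Xi_l-C\psi$ has a local maximum there. Lemma \ref{lem:touch} gives $\Lc\Xi_l+C\mu^2\psi\le R_\nu$, which is false for large $C$.

\medskip
\textbf{Step 2: compactness on the sheets.} Put $p_{i,\nu}(P)=\Psi_\nu(\alpha_i(y),P)$. Fix $P_0\in(\omega_i\cap G)_T$ and $\eps>0$, and take $\phi^\pm$ from Lemma \ref{lem:func}(i) and (iii). For $y$ near $y_0$, and for all $\nu$ and $\tau$,
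\begin{equation}\label{eq:squeeze}
W_\nu^--\eps\le p_{i,\nu}\le W_\nu^+\le p_{i,\nu}+\eps .
\end{equation}
By \eqref{eq:lip}, we also have $W_\nu^-\ge p_{i,\nu}-2\eps$ near $P_0$ for small $\nu$.

On the ball, or parabolic cylinder, of small radius $r$ centred at $P_0$, solve $\Lc H_\nu=0$ with $H_\nu=p_{i,\nu}$ on the parabolic boundary. Compare $W_\nu^\pm$ with $H_\nu\pm(2\eps+C_\eps(r^2-|y-y_0|^2))$, using \eqref{eq:W}. For small $\nu$ this gives
\[
|p_{i,\nu}-H_\nu|\le3\eps+C_\eps r^2 .
\]
Fix $r$ with $C_\eps r^2\le\eps$. The $H_\nu$ are uniformly bounded, hence equicontinuous at $P_0$. Since $\eps$ is arbitrary, the sequence $p_{i,\nu}$ is equicontinuous at $P_0$. We pass to a subsequence along which $p_{i,\nu}\to p_i$ locally uniformly in $(\omega_i\cap G)_T$, for every $i$.

Along this subsequence, let $\underline\Psi(X)$ and $\overline\Psi(X)$ be the lower and upper limits of $\Psi_\nu(X')$ as $\nu\to0$ and $X'\to X$. Both are $M$-Lipschitz in $x$. For $y\in K_i\cap G$ put $\underline p_i(P)=\underline\Psi(\alpha_i(y),P)$. This function is lower semicontinuous and equals $p_i$ over $\omega_i$.

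\medskip
\textbf{Step 3: reduction to the sources.} We claim that
\begin{equation}\label{eq:rep}
\underline\Psi\ge\min_{i:\,y\in K_i}(\underline p_i+S_i).
\end{equation}
By continuity in $x$, it suffices to consider $(x_0,P_0)$ with $x_0$ inside the fibre. Take $\theta<1$ so close to $1$ that $\theta U(a,y_0)>g_a$ if $a\notin Z_{y_0}$, and $-\theta U(b,y_0)<g_b$ if $b\notin Z_{y_0}$. Let $\sigma$ be smooth, with $|\sigma|\le\theta$, $\sigma=\theta$ near $a(y_0)$ and $\sigma=-\theta$ near $b(y_0)$. Put
\[
\phi(x)=\int_{x_0}^x\sigma(s)U(s,y_0)\,ds,
\]
and let $x_1$ minimize $\underline\Psi(\cdot,P_0)-\phi$ on the fibre.

Suppose that $x_1\notin Z_{y_0}$. Then $U(x_1,y_0)>0$, so $\phi$ extends smoothly to a neighbourhood of $x_1$. Let $\Xi=\phi-(x-x_1)^2-\Lambda|P-P_0|^2$. There are $\eta>0$ and a compact neighbourhood $\mathcal O$ of $(x_1,P_0)$ in $\overline Q$, both independent of $\Lambda$, such that on $\mathcal O$ we have $\Xi_x^2\le U^2-\eta$ and the boundary inequalities required for a minimum in Lemma \ref{lem:touch}.

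For large $\Lambda$, the lower semicontinuous function $\underline\Psi-\Xi$ is strictly larger on the relative boundary of $\mathcal O$ than at $(x_1,P_0)$. Hence $\Psi_\nu-\Xi$ has a local minimum in $\mathcal O$ for arbitrarily small $\nu$. Lemma \ref{lem:touch} gives $\eta\le C_\Lambda\nu$, a contradiction.

Thus $x_1\in Z_{y_0}$ and $\underline\Psi(x_0,P_0)\ge\underline\Psi(x_1,P_0)-\phi(x_1)$. Let $\theta\to1$ and $\sigma\to\sgn(x_0-\cdot)$ in $L^1$. Then $-\phi\to\ell_{y_0}(\cdot,x_0)$ uniformly, and \eqref{eq:rep} follows.

\medskip
\textbf{Step 4: edges of the sheets.} Let $P_0\in G_T$ with $y_0\in K_i\setminus\omega_i$. We claim that
\begin{equation}\label{eq:edge}
\underline p_i(P_0)\ge\Mc_i\underline p(P_0).
\end{equation}
Take $\phi^-$ from Lemma \ref{lem:func}(iii). The function $W=\min_x(\underline\Psi-\phi^-)$ is the lower half-relaxed limit of $W_\nu^-$. By \eqref{eq:W} and the stability of viscosity supersolutions, $W-C|y-y_0|^2$ is superharmonic, respectively supercaloric, near $P_0$ for some $C$.

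Let $P_n\to P_0$ with $y_n\notin K_i$. By \eqref{eq:rep}, after extracting a subsequence,
\[
W(P_n)\ge\underline p_j(P_n)+S_j(x_n,y_n)-\phi^-(x_n,y_n)
\]
for a fixed $j\ne i$ and a convergent sequence $x_n$. On the fibre over $y_0$ we have $S_j-\phi^-\ge S_j+S_i-\eps\ge\ell_{ij}-\eps$. Therefore $\liminf W(P_n)\ge\Mc_i\underline p(P_0)-\eps$.

Now use the mean value inequality over balls, respectively heat balls, shrinking to $P_0$. By scaling, the points whose $y$ lies in the cone of (H2) carry a fixed fraction $\vartheta>0$ of the mean. On the remaining points we use lower semicontinuity. This gives
\[
W(P_0)\ge\vartheta\big(\Mc_i\underline p(P_0)-\eps\big)+(1-\vartheta)W(P_0).
\]
Since $W(P_0)\le\underline p_i(P_0)+\eps$ and $\eps$ is arbitrary, \eqref{eq:edge} follows.

Fix $(x,P)$ and an index $i$ attaining the minimum in \eqref{eq:rep}. If $y\notin\omega_i$, then \eqref{eq:edge} gives $j$ with $\underline p_i\ge\underline p_j+\ell_{ij}$. This $j$ also attains the minimum, and $\underline p_j<\underline p_i$. After finitely many replacements we reach an index $j$ with $y\in\omega_j$. For this index, \eqref{eq:lip} gives
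\[
\overline\Psi\le p_j+S_j\le\underline\Psi\quad\text{at }(x,P).
\]
Hence $\Psi_\nu$ converges, locally uniformly in $P$ and uniformly in $x$, to a continuous function $\Psi$. Extend $p_i$ to $(K_i\cap G)_T$ by $p_i=\Psi(\alpha_i,\cdot)$. By \eqref{eq:lip}, \eqref{eq:rep} and \eqref{eq:edge}, we have $\Psi=\min_i(p_i+S_i)$, and (a) holds.

\medskip
\textbf{Step 5: the equations on the sheets.} On a small ball or cylinder compactly contained in $(\omega_i\cap G)_T$, solve
\[
\Lc\xi_\nu=\kappa_i+R_\nu(\alpha_i(y),P)
\]
with zero data on the parabolic boundary. The right-hand sides are smooth and uniformly bounded, and they converge weakly-$*$ to $\kappa_i^\rho$. So $\xi_\nu\to\xi$ uniformly, where $\Lc\xi=\kappa_i^\rho$.

Suppose that $p_i-\xi-\varphi$ has a strict local maximum at $P_0$, with $\varphi(P)$ smooth. We have $\Psi\le p_i+S_i$, with equality on the sheet. Hence $\Psi-(\xi+\varphi+S_i+S_i^3)$ has a strict local maximum at $(\alpha_i(y_0),P_0)$. Put $\Xi=\xi_\nu+\varphi+S_i+S_i^3$. Then $\Psi_\nu-\Xi$ has local maxima at points converging to this one.

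If such a point lies on $\Gamma$, it lies on the sheet, where $\Xi_x=g$. Moreover $\Xi_x^2=U^2(1+3S_i^2)^2\ge U^2$. Lemma \ref{lem:touch} gives $\Lc\Xi\le R_\nu$ at these points, that is,
\[
\Lc\varphi\le\Delta(S_i+S_i^3)-\kappa_i+R_\nu(x,P)-R_\nu(\alpha_i(y),P).
\]
The right-hand side is $O(|x-\alpha_i(y)|)$, so $\Lc\varphi(P_0)\le0$. Thus $\Lc(p_i-\xi)\le0$ in the viscosity sense, and therefore in distributions.

If $p_i(P_0)<\Mc_ip(P_0)$, then $\Psi=p_i+S_i$ near $(\alpha_i(y_0),P_0)$. The same argument, with minima and with $S_i-S_i^3$, gives the reverse inequality on $\{p_i<\Mc_ip\}$. This proves (b).

\medskip
\textbf{Step 6: strong convergence.} Over $G$, the functions $u_\nu=\partial_x\Psi_\nu$ converge weakly to $\Psi_x$, and $|\Psi_x|=U$ almost everywhere. By Lemma \ref{lem:modulus}(ii) the $L^2$ norms converge, so the convergence is strong. Finally, exhaust $\omega_0$ by smooth sets $G$ and take a diagonal subsequence.
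\end{proof}

Definition \ref{def:sw} imposes no boundary condition on $\partial\omega_0$. Under (H4), none is needed.

\begin{Theorem}\label{th:conv}
Assume \textup{(H1)--(H4)}. For every $\rho\in L^\infty(\Omega)$, the stationary problem has exactly one selected state. If \textup{(H5)} also holds, extend this state by $\sgn(x-z(y))U$ over $\omega\setminus\omega_0$, and call the result $\bar u^\rho$. Then
\[
u_\nu\to\bar u^\rho\quad\text{in }L^q(\Omega)\text{ for every }1\le q<\infty .
\]
\end{Theorem}

\begin{proof}
Every bounded $\rho$ is a limit of admissible $\rho_\nu$. By Theorem \ref{th:ident} and Lemma \ref{lem:modulus}(iii), it therefore suffices to prove uniqueness. Let $u,u'$ be selected states, and let $y^k$ be the exceptional points in (H4), if any. The function
\[
D_\eps(y)=\eps\Big(1+\sum_k\log\frac{\operatorname{diam}\omega}{|y-y^k|}\Big)
\]
is positive and harmonic in $\omega_0$. Since $D$ is bounded, (H4) gives $D\le D_\eps$ outside a compact subset of $\omega_0$. Take any smooth open $G\Subset\omega_0$ containing that subset. Let $p,p'$ be solutions representing $u,u'$ over a neighbourhood of $\overline G$.

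Let $(\zeta_j)$ be a partition of unity on $\overline G$ subordinate to $(\omega_j)$. Let $H$ be the bounded solution of $\Lc H=0$ in $G_T$ with data $\sum_j\zeta_j(p_j-p_j')$ over $\partial G$ and with zero initial data. Add $H$ to every $p_i'$. This preserves the system and $u'$. Now $\sum_j\zeta_j(p_j-p_j')=0$ over $\partial G$. By (a), both $|p_i-p_j|$ and $|p_i'-p_j'|$ are at most $D$. Hence
\[
|p_i-p_i'|\le2D_\eps\quad\text{over }K_i\cap\partial G .
\]

Choose $C_1$ so that $C_1\psi\ge|p_i|$ and $C_1\mu^2\psi+\kappa_i^\rho\ge1$ over $G$, for all $i$. For $0<\delta<1$ put
\begin{equation}\label{eq:e}
e_i=(1-\delta)p_i-p_i'-2D_\eps-\delta C_1\psi .
\end{equation}
Then $e_i\le0$ over $\partial G$. Suppose that the maximum of $e_i(P)$ over all $i$ and $P$ is positive, and that it is attained at $(i,P_0)$.

If $p_i'=p_j'+\ell_{ij}$ at $P_0$ for some $j\ne i$, then $p_j\ge p_i-\ell_{ij}$ gives $e_j\ge e_i+\delta\ell_{ij}>e_i$ there. This is impossible, so $p_i'<\Mc_ip'$ at $P_0$. By (a), $y_0\in\omega_i$. By (b), near $P_0$,
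\[
\Lc e_i\le-\delta(\kappa_i^\rho+C_1\mu^2\psi)\le-\delta .
\]
The mean value inequality excludes a local maximum of such a function. Hence $e_i\le0$.

Letting $\delta\to0$ and exchanging $p$ and $p'$ gives $|p_i-p_i'|\le2D_\eps$ over $G$. By \eqref{eq:sel}, $|\int_a^x(u-u')\,ds|\le4D_\eps$ there. Let $G$ exhaust $\omega_0$, and then let $\eps\to0$.
\end{proof}

\subsection{Non-existence of the limit for a smooth forcing}
By (a), the edge of a sheet pins the adjacent shock, however small the perturbation of $f$ that creates the edge. The next construction uses infinitely many edges.

\begin{Theorem}\label{th:non}
Let $d\in\{2,3\}$, let $\Omega$ be the ball of radius $3$ centred at $(x,y)=(1,0)$, and let $g=0$ and $\rho_\nu=0$. There are $f\in C^\infty(\mathbb R^d)$ and $\nu_n\downarrow0$ such that the stationary solutions satisfy
\[
\|u_{\nu_n}-(-1)^n(1-x^2)\|_{L^1(\mathcal C)}\to0,\qquad\mathcal C=\{|x|<1,\ |y|<1\}.
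\]
In particular, $u_\nu$ has no limit in distributions. On $\mathcal C$ the forcing is the polynomial $2x(x^2-1)$.
\end{Theorem}

\begin{proof}
For $k\ge1$ let $r_k=1+4^{-k}$ and $A_k=\{r_k<|y|<r_k+4^{-k}\}$. These shells have disjoint closures. Let $\theta_k\ge0$ be smooth and positive exactly on $A_k$. Let $0\le\chi\in C_c^\infty(-\frac12,\frac12)$ satisfy $\chi(0)=1$. For numbers $\eps_k>0$ to be chosen, put
\[
F_n=\tfrac12(x^2-1)^2+\sum_{k=1}^n\eps_k\theta_k(y)\chi\big(x-(-1)^k\big),\qquad f_n=\partial_xF_n .
\]
For $f_n$, assumptions (H1)--(H5) hold with $\omega_0=\omega=\{|y|<3\}$, $\alpha_1=-1$, $\alpha_2=1$ and
\[
\omega_1=\{|y|<\sqrt5\}\setminus\bigcup_{k\le n,\ k\text{ odd}}\overline{A_k},\qquad
\omega_2=\omega\setminus\bigcup_{k\le n,\ k\text{ even}}\overline{A_k}.
\]
Over $B=\{|y|<r_n\}$ we have $U=|1-x^2|$, $\kappa_1=\kappa_2=2$ and $\ell_{12}=4/3$.

Let $i$ be the index with $\alpha_i=(-1)^n$, and let $j$ be the other one. By (a), $p_i-p_j\le4/3$ on $\overline B$, with equality on $\partial B$. By (b), $p_i-p_j$ is superharmonic in $B$ wherever it is less than $4/3$. The minimum principle gives $p_i-p_j=4/3$ throughout $B$. By Theorem \ref{th:conv}, the solutions $u_\nu[f_n]$ therefore converge to $(-1)^n(1-x^2)$ in $L^1(\mathcal C)$, whatever the values of $\eps_1,\dots,\eps_n$.

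Start with $\eps_1=\nu_0=1$. Given $f_n$, choose $\nu_n\le\nu_{n-1}/2$ such that
\[
\|u_{\nu_n}[f_n]-(-1)^n(1-x^2)\|_{L^1(\mathcal C)}\le2^{-n}.
\]
Then choose $\eps_{n+1}$ such that $\|f_{n+1}-f_n\|_{C^n}\le2^{-n}\nu_n$. The limit $f=\lim f_n$ is smooth, and $\|f-f_n\|_{L^\infty}\le2^{1-n}\nu_n$. Lemma \ref{lem:L1} gives $\|u_{\nu_n}[f]-u_{\nu_n}[f_n]\|_{L^1}\le C2^{-n}$, which completes the proof.
\end{proof}

\section{Slow motion for the non-stationary viscous Burgers equation}\label{sec:nonstat}

We now consider times $t=\tau/\nu$. The initial datum need not resemble a shock profile.

\begin{Theorem}\label{th:slow}
Let $T>0$, let $u_\ini$ be smooth with $u_\ini=g$ on $\Gamma$, and let $u_\nu$ solve the non-stationary problem \eqref{eq:B}.
\begin{itemize}
\item[(i)] Under \textup{(H1)--(H3)}, every sequence $\nu\to0$ has a subsequence along which $u_\nu$ converges in $L^1(Q_0)$ to a selected state.
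\item[(ii)] Under \textup{(H1)--(H4)}, the selected state is unique. If \textup{(H5)} also holds, then $u_\nu\to\bar u^\rho$ in $L^q(Q)$ for $1\le q<\infty$, where $\bar u^\rho$ is this state extended as in Theorem \ref{th:conv}.
\item[(iii)] Under \textup{(H1)--(H5)}, let $\bar u_\infty^0$ be the stationary limit for $\rho=0$. Then for almost every $\tau$,
\[
\|\bar u^0(\tau)-\bar u_\infty^0\|_{L^1(\Omega)}\le Ce^{-\mu^2\tau},
\]
with $C$ independent of $T$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Steps 1--6 of Theorem \ref{th:ident} give everything except (c). Fix $y_0\in\omega_i\cap G$ and $\eps>0$, and take $W_\nu^\pm$ as in \eqref{eq:squeeze}.

\medskip
\textbf{Lower bound at $\tau=0$.} Since $\Psi_\nu=\Phi_\ini$ at $\tau=0$, we have $W_\nu^-(y,0)\ge p_i^\ini(y_0)-2\eps$ on a small ball about $y_0$. By Step 1 and \eqref{eq:W}, we may compare $W_\nu^-$ with
\[
p_i^\ini(y_0)-2\eps-\Lambda|y-y_0|^2-\Lambda'\tau,
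\]
where first $\Lambda$ and then $\Lambda'$ are taken large. In view of \eqref{eq:squeeze}, this gives $\liminf_{P\to(y_0,0)}p_i(P)\ge p_i^\ini(y_0)-3\eps$.

\medskip
\textbf{Upper bound at $\tau=0$.} Here there is an initial layer, so we return to the time $t=\tau/\nu$. Choose distinct interior points $x_1,x_2$ of the fibre over $y_0$ such that
\[
\Phi_\ini(x_1,y_0)+\ell_{y_0}(x_1,x_2)+M|x_2-\alpha_i(y_0)|\le p_i^\ini(y_0)+\eps .
\]
Let $X(t)$, $0\le t\le t_1$, move monotonically from $x_1$ to $x_2$ with $\dot X^2=U(X,y_0)^2+\eps^2$. It is smooth because $U^2$ is smooth in $x$. Also $\int_0^{t_1}\dot X^2\,dt\le\ell_{y_0}(x_1,x_2)+C\eps$. With $s=x-X(t)$, put
\[
\Xi=\Phi_\ini(x_1,y_0)+\eps+\int_0^t\dot X^2\,dt'+\dot Xs+\tfrac12\Lambda s^2+\Lambda'|y-y_0|^2 .
\]
For $y$ in a small ball $B$ about $y_0$ and for large $\Lambda$,
\[
\Xi_t+\tfrac12\Xi_x^2=\tfrac12\dot X^2+\ddot Xs+\tfrac12\Lambda^2s^2\ge\tfrac12U(x,y)^2+\tfrac14\eps^2 .
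\]
After shrinking $B$ and enlarging $\Lambda$, we also have $\Xi\ge\Phi_\ini$ at $t=0$, $\Xi_x\le g$ at $x=a$, and $\Xi_x\ge g$ at $x=b$. By Step 1, we can then choose $\Lambda'$ so that $\Xi\ge\Psi_\nu$ over $\partial B$ for all $\nu$.

Since $\nu\Lc\Xi=\Xi_t-\nu\Delta\Xi$, Lemma \ref{lem:touch} excludes a positive maximum of $\Psi_\nu-\Xi$ over $\overline B$ for $0\le t\le t_1$, when $\nu$ is small. Evaluate $\Psi_\nu\le\Xi$ at $x=x_2$ and $t=t_1$, and use the Lipschitz bound and \eqref{eq:squeeze}. On a smaller ball, independent of $\nu$, we obtain
\[
W_\nu^+(y,\nu t_1)\le p_i^\ini(y_0)+C\eps,
\]
where $C$ does not depend on $\eps$. A barrier like the one used for the lower bound, now started at $\tau=\nu t_1$, gives
\[
p_i(y,\tau)\le p_i^\ini(y_0)+C\eps+C_\eps(|y-y_0|^2+\tau).
\]
Since $\eps$ is arbitrary, (c) holds.

\medskip
(ii) In the proof of Theorem \ref{th:conv}, we only have to ensure that a positive supremum is attained. The set
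\[
E=\partial G\cup\bigcup_i\big((K_i\setminus\omega_i)\cap\overline G\big)
\]
is compact. It is a null set, by the cone condition and the Lebesgue density theorem. Choose $0\le k_0\in L^1(\mathbb R^{d-1})$ that tends to $+\infty$ at $E$, and put $k=e^{\tau\Delta}k_0+(T-\tau)^{-1}$. Then $\Lc k\ge0$, and $k\to+\infty$ at $E\times\{0\}$ and as $\tau\to T$.

Subtract $\delta k$ from the functions \eqref{eq:e}. By (c), their upper limits as $\tau\to0$ are now non-positive everywhere, and the same is true as $\tau\to T$. A positive supremum would thus be attained in $G_T$, and the rest of the proof is unchanged.

\medskip
(iii) Apply \eqref{eq:decay}, in both orders, to the non-stationary and stationary solutions with $\rho_\nu=0$. Then let $\nu\to0$.
\end{proof}

\section{Limiting errors of neural network approximations}

In this section (H1)--(H5) hold, and both problems are treated together. Approximate bounded functions $\rho,\rho'$ in $L^1$ by uniformly bounded smooth ones. Lemma \ref{lem:L1} then gives
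\begin{equation}\label{eq:liprho}
\|\bar u^\rho-\bar u^{\rho'}\|_{L^1(Q)}\le C\|\rho-\rho'\|_{L^1(Q)} .
\end{equation}
We use this inequality to define $\bar u^\rho$ for all $\rho\in L^2(Q)$ by continuity.

For $L>0$, let $\mathcal F_\nu(L)$ be the set of $\tanh$ networks $v$, of any size and with any weights, such that
\[
\|\Bc_\nu v-f\|_{L^2(Q)}\le L\nu,\qquad|v-g|\le\nu^2\ \text{ on }\Gamma,\qquad|v-u_\ini|\le\nu^2\ \text{ at }\tau=0 .
\]
Let $u_\nu^*$ be the exact solution, that is, the solution of \eqref{eq:B} with $\rho_\nu=0$.

\begin{Theorem}\label{th:pinn}
Assume \textup{(H1)--(H5)} and let $L>0$.
\begin{itemize}
\item[(i)] Let $v_\nu\in\mathcal F_\nu(L)$ along a sequence $\nu\to0$. If $\nu^{-1}(\Bc_\nu v_\nu-f)\rightharpoonup\rho$ weakly in $L^2(Q)$, then $v_\nu\to\bar u^\rho$ in $L^1(Q)$.
\item[(ii)] If $\|\rho\|_{L^2(Q)}\le L$, there are $v_\nu\in\mathcal F_\nu(L)$, $0<\nu\le1$, with $v_\nu\to\bar u^\rho$ in $L^1(Q)$.
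\item[(iii)] The worst-case error satisfies
\[
\lim_{\nu\to0}\ \sup_{v\in\mathcal F_\nu(L)}\|v-u_\nu^*\|_{L^1(Q)}=\sup_{\|\rho\|_{L^2(Q)}\le L}\|\bar u^\rho-\bar u^0\|_{L^1(Q)} .
\]
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Put $r_\nu=\nu^{-1}(\Bc_\nu v_\nu-f)$. For $n\in\mathbb N$ let $\rho_\nu=n\tanh(r_\nu/n)$. These functions are smooth and bounded by $n$. Since $|s-\tanh s|\le s^2$, we have $\|r_\nu-\rho_\nu\|_{L^1}\le L^2/n$. Every subsequence has a further one along which $\rho_\nu$ converges weakly-$*$ to some $\rho^n$, and then $\|\rho-\rho^n\|_{L^1}\le L^2/n$. By Theorem \ref{th:conv} or \ref{th:slow}, the corresponding solutions $u_\nu$ of \eqref{eq:B} converge to $\bar u^{\rho^n}$.

Testing \eqref{eq:B} with $u_\nu-g$ and using the uniform bound on $u_\nu$ gives $\nu\|\nabla u_\nu\|_{L^2(Q)}^2\le C_n$. On the parabolic boundary, $v_\nu$ lies between $u_\nu-\nu^2$ and $u_\nu+\nu^2$. Moreover
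\[
\Bc_\nu(u_\nu\pm\nu^2)=f+\nu\rho_\nu\pm\nu^2\partial_xu_\nu .
\]
Two applications of Lemma \ref{lem:L1} yield
\[
\|v_\nu-u_\nu\|_{L^1(Q)}\le CL^2/n+C_n\sqrt\nu .
\]
With \eqref{eq:liprho}, this gives $\limsup\|v_\nu-\bar u^\rho\|_{L^1}\le CL^2/n$ along the extracted subsequence, where $C$ does not depend on $n$. Since the first subsequence and $n$ were arbitrary, (i) follows.

(ii) Take smooth $r_\nu\to\rho$ in $L^2(Q)$ with $\|r_\nu\|_{L^2}<L$. For each $\nu$, solve \eqref{eq:B} with right-hand side $f+\nu r_\nu$. Networks with one hidden $\tanh$ layer approximate any smooth function, together with its derivatives up to order two, uniformly on compact sets \cite[Theorem 4.1]{Pi}. They therefore approximate this solution in $C^2(\overline\Omega)$, respectively in $W_q^{2,1}(Q)$ with $q>d+2$. A sufficiently accurate approximation $v_\nu$ belongs to $\mathcal F_\nu(L)$ and satisfies $\|\nu^{-1}(\Bc_\nu v_\nu-f)-r_\nu\|_{L^2}\le\nu$. Now apply (i).

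(iii) We have $u_\nu^*\to\bar u^0$. The upper bound follows from (i) and the weak compactness of balls in $L^2(Q)$. The lower bound follows from (ii).
\end{proof}

\begin{Remark}
A common term in all the $\kappa_i^\rho$ is absorbed by adding one function of $P$ to all the $p_i$, which leaves \eqref{eq:sel} unchanged. Thus the limit of the networks depends on the residual only through its integrals along the segments between consecutive sources.
\end{Remark}

\section{Examples}\label{sec:ex}

\subsection{An explicit curved stationary shock}
Take the ball of Theorem \ref{th:non}, $g=0$ and $F=\frac12(x^2-1)^2e^{2\lambda x}$, with $0<\lambda<\frac14$. The sheets are $x=-1$ over $\omega_1=\{|y|<\sqrt5\}$ and $x=1$ over $\omega_2=\omega$. Here $\kappa_1=2e^{-\lambda}$, $\kappa_2=2e^\lambda$ and $\ell_{12}\ge4/3$. For $\rho=0$ the switching system is solved by any $p_2$ with $-\Delta p_2=\kappa_2$, together with
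\[
p_1=p_2+\ell_{12}-\frac{2\sinh\lambda}{d-1}(5-|y|^2).
\]
By Remark \ref{rem:shock}, the selected shock is the surface $x=h(y)$ given by
\begin{equation}\label{eq:dome}
\int_{-1}^{h(y)}(1-s^2)e^{\lambda s}\,ds=\frac{\sinh\lambda}{d-1}(5-|y|^2),\qquad|y|<\sqrt5 .
\end{equation}
Applying the flattest-well rule of \cite{AIPS} line by line would instead give $h\equiv1$.

For a small constant $\rho$, the number $\sinh\lambda$ in \eqref{eq:dome} is replaced by $\sinh\lambda+\rho/2$. The limit in Theorem \ref{th:pinn}(iii) is therefore positive for every $L>0$, although the residuals tend to zero.

\subsection{Opposing inflows}
Let $\Omega$ be strictly convex, $f=0$, and $g_a=-g_b=\beta(y)>0$ on $\omega$. Then $U=\beta$ and $Z_y=\{a,b\}$, and (H1)--(H5) hold with $\omega_0=\omega$. For $\rho=0$ the shock is confined between the obstacles $a$ and $b$. Where it touches neither, \eqref{eq:kappa} and Remark \ref{rem:shock} give
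\[
\partial_\tau(\beta h)=\Delta(\beta h)-\tfrac12(a+b)\Delta\beta .
\]
This law holds for displacements of any size. The motion takes place on the time scale $1/\nu$, in contrast with the exponentially long scale on an interval \cite{LO,RW}.

\subsection{Periodic forcing}
Let $d=2$, let $\Omega$ be strictly convex, and take $g=0$ and $f=\sin(x-\theta)$. The sheets are $\alpha_i=\theta+2\pi i$, over those intervals $\omega_i=\{y:(\alpha_i,y)\in\Omega\}$ that are non-empty.

Assumptions (H1)--(H3) hold unless one of these lines is tangent to $\Gamma$. Assumption (H4) can fail only if both ends of some fibre lie on such lines. Since $b-a$ is strictly concave, these two cases exclude finitely many $\theta$ modulo $2\pi$. Assumption (H5) can fail only if $a+b\equiv2\theta\pmod{2\pi}$ on a set of positive measure, which happens for at most countably many $\theta$.

Theorems \ref{th:conv}, \ref{th:slow} and \ref{th:pinn} therefore apply on every smooth bounded strictly convex planar domain, for all but countably many phases. The costs are $\kappa_i=1$ and $\ell_{ij}=8|i-j|$. If some fibre is longer than $4\pi$, an interval of fibres has several sources for every phase. In that case the inviscid non-uniqueness persists under all small deformations of the domain.

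\end{document}
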